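# A SHORT PROOF OF THE CONVERGENCE RATE OF SMOOTH MARGIN BOOSTING AND ARC-GV

Claude

*Autonomous unpublished manuscript*

Rudin, Schapire and Daubechies proved that coordinate ascent boosting, approximate coordinate ascent boosting and Breiman's arc-gv come within $\varepsilon$ of the maximum margin $\rho$ in $C\varepsilon^{-(3-\rho)/(1-\rho)}$ iterations, with $C$ explicit. For the first two algorithms they also obtained $\mathcal O(\varepsilon^{-(3+\delta)})$ for each $\delta>0$. We derive all of these results from one observation: a simple function of the smooth margin and the total coefficient weight never increases. The proof takes about half a page, and it gives the stronger bound $C\varepsilon^{-3}$, with the same $C$, for all three algorithms. We also give short proofs of their matching lower bound and of their theorem on AdaBoost with bounded edges.

## 1. Introduction

A boosting algorithm builds a weighted vote of weak classifiers, adding one classifier at a time. The best known example, Freund and Schapire's AdaBoost [2], tends to produce votes with a large margin, but it can miss the maximum margin $\rho$ [5]. One remedy is to shorten its steps according to the progress made so far. Breiman's arc-gv [1] measures this progress by the margin. The two coordinate ascent algorithms of Rudin, Schapire and Daubechies [6, 8] measure it by the *smooth margin*.

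The main theorem considered here is the convergence theorem of [8] for these three algorithms, stated there in four parts as Theorems 5.1, 5.2, 5.3 and 6.1. Our contributions are as follows.

- We prove the four parts at once, from a single lemma, under the original hypotheses. The exponent improves to exactly $3$.
- We use the same calculation to make the constant logarithmic in the number of examples, and to recover the lower bound [8, Theorem 5.4].

We also include a short proof of the other principal result of [8], the theorem on bounded edges. None of our proofs relies on a lemma from the boosting literature.

### 1.1. Earlier convergence proofs

Meir and Rätsch [3] gave a simple convergence proof, without a rate, for a variant of arc-gv. Rates of order $\varepsilon^{-2}$ are known for other algorithms, such as those of Rätsch and Warmuth [4], Shalev-Shwartz and Singer [10] and Telgarsky [12], in which a parameter is set according to the desired accuracy. For the three algorithms studied here, the only proof of a rate that we know is the one developed in [6, 7, 8].

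Write $s_t$ for the total coefficient weight at iteration $t$, and $x_t$ for the gap between $\rho$ and the smooth margin. The difficulty in that proof is that one step may be large compared with $s_t$, so two upper bounds on the step size are established. A uniform bound is inserted into a product estimate, and leads to the exponent $(3-\rho)/(1-\rho)$. An asymptotic bound shows that $s_t^\nu x_t$ eventually decreases for each $\nu<1/2$, and leads to the exponent $3+\delta$. Asymptotic convergence and arc-gv each receive a further argument.

The eventual decrease of $s_t^\nu x_t$ [8, proof of Lemma 5.4] is the closest precursor of our approach. We work at the endpoint $\nu=1/2$, add a correction term, and show that

$$s_tx_t^2+x_t\ln 2$$

is nonincreasing at every step, however long the step is. The upper bounds on the step size, the product estimate and the limiting arguments are then unnecessary.

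The ingredients we keep from [8] are the integral formula (2.2), the lower bound (3.2) on the step size, and two elementary estimates for the integral of $\tanh$. Each is rederived below in a line or two. What is new is the monotone quantity and the identity (6.3) behind it.

### 1.2. Earlier work on edges and margins

Theorem 7.4 of [8] locates AdaBoost's asymptotic margin when its edges stay in an interval. The original proof shows that the smooth margin enters a target interval and then cannot leave it. We sum the recursion instead, which displays the margin as a weighted average, up to a vanishing error. We claim no novelty for the summed formula. It is the logarithm of the usual product of normalizing factors [9], which also underlies the lower bound of [4]. The resulting ratio of sums appears for cycles in [5], and for support vectors in Snedeker's preprint [11].

Sections 2 and 3 set up the notation and the algorithms. Section 4 states the convergence results, Section 5 treats bounded edges, and Section 6 contains the proofs for Section 4.

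## 2. Notation and the smooth margin

We work in the setting of [8]. There are $m>1$ training examples and $n$ weak classifiers. The entry $M_{ij}$ of the matrix $\mathbf M$ is $+1$ if classifier $j$ is correct on example $i$, and $-1$ otherwise. Every column contains a $-1$. For $\boldsymbol\lambda\in\mathbb R_+^n$, the exponential loss, the *margin* and the *smooth margin* are

$$F(\boldsymbol\lambda):=\sum_{i=1}^m e^{-(\mathbf M\boldsymbol\lambda)_i},\qquad \mu(\boldsymbol\lambda):=\frac{\min_i(\mathbf M\boldsymbol\lambda)_i}{\|\boldsymbol\lambda\|_1},\qquad G(\boldsymbol\lambda):=\frac{-\ln F(\boldsymbol\lambda)}{\|\boldsymbol\lambda\|_1},$$

where the last two require $\boldsymbol\lambda\ne\mathbf 0$. We assume the data are separable, meaning that $\rho:=\max_{\boldsymbol\lambda}\mu(\boldsymbol\lambda)>0$.

At iteration $t$, example $i$ has weight $d_{t,i}:=e^{-(\mathbf M\boldsymbol\lambda_t)_i}/F(\boldsymbol\lambda_t)$. The weak learning algorithm returns any column $j_t$ whose *edge* $r_t:=(\mathbf d_t^T\mathbf M)_{j_t}$ is at least $\rho$. This covers both the "optimal" and "nonoptimal" cases of [8]. The booster then chooses a step size $\alpha_t\ge0$ and sets $\boldsymbol\lambda_{t+1}=\boldsymbol\lambda_t+\alpha_t\mathbf e_{j_t}$. We abbreviate

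$$s_t:=\|\boldsymbol\lambda_t\|_1,\quad \mu_t:=\mu(\boldsymbol\lambda_t),\quad g_t:=G(\boldsymbol\lambda_t),\quad x_t:=\rho-g_t,\quad \gamma_t:=\tanh^{-1}r_t .$$

Two facts will be needed. First, $F(\boldsymbol\lambda_t)$ is a sum of $m>1$ positive terms, the largest of which is $e^{-s_t\mu_t}$. Hence

$$\mu_t-\frac{\ln m}{s_t}\le g_t<\mu_t\le\rho\le r_t<1, \tag{2.1}$$

and in particular $x_t>0$. Second, $e^{-\alpha M_{ij}}=\cosh\alpha-M_{ij}\sinh\alpha$, so

$$\frac{F(\boldsymbol\lambda_t+\alpha\mathbf e_{j_t})}{F(\boldsymbol\lambda_t)}=\cosh\alpha-r_t\sinh\alpha=\frac{\cosh(\gamma_t-\alpha)}{\cosh\gamma_t}.$$

Since $(\ln\cosh)'=\tanh$, this reads

$$\ln F(\boldsymbol\lambda_t)-\ln F(\boldsymbol\lambda_t+\alpha\mathbf e_{j_t})=\int_{\gamma_t-\alpha}^{\gamma_t}\tanh u\,du. \tag{2.2}$$

## 3. The algorithms

AdaBoost starts at $\boldsymbol\lambda_1=\mathbf 0$ and takes $\alpha_t=\gamma_t$. Each of its steps multiplies $F$ by $\sqrt{1-r_t^2}\le\sqrt{1-\rho^2}$, so the smooth margin eventually becomes positive.

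As in [8], the other three algorithms are analyzed from an iteration $\tau$ at which $g_\tau>0$ (denoted $\tilde 1$ there). Unless we say otherwise, it does not matter how $\boldsymbol\lambda_\tau$ was obtained. For $t\ge\tau$, the rules are these.

- *Algorithm 1 (coordinate ascent boosting):* $\alpha_t$ maximizes $G(\boldsymbol\lambda_t+\alpha\mathbf e_{j_t})$ over $\alpha\ge0$.
- *Algorithm 2 (approximate coordinate ascent boosting):* $\alpha_t=\gamma_t-\tanh^{-1}g_t$.
- *arc-gv:* $\alpha_t=\gamma_t-\tanh^{-1}\mu_t$.

Whenever $g_t>0$, all three rules have the form

$$\alpha_t=\gamma_t-\tanh^{-1}\theta_t,\qquad g_t\le\theta_t\le\rho, \tag{3.1}$$

with $\theta_t=g_{t+1}$, $g_t$ and $\mu_t$, respectively. Only Algorithm 1 needs checking. Put $h(\alpha):=G(\boldsymbol\lambda_t+\alpha\mathbf e_{j_t})$, so that the left side of (2.2) is $(s_t+\alpha)h(\alpha)-s_tg_t$. Then $h(\alpha)\to-1$ as $\alpha\to\infty$, and

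$$(s_t+\alpha)h'(\alpha)=\tanh(\gamma_t-\alpha)-h(\alpha).$$

The right side is $r_t-g_t>0$ at $\alpha=0$. The maximum is therefore attained at a zero of $h'$, where $\tanh(\gamma_t-\alpha_t)=g_{t+1}\in(g_t,\rho)$.

Because $\tanh^{-1}$ has derivative at least $1$, (3.1) implies

$$\alpha_t\ge r_t-\theta_t\ge\rho-\theta_t\ge0. \tag{3.2}$$

## 4. Convergence of the smooth margin algorithms and arc-gv

Define

$$\Phi_t:=s_tx_t^2+x_t\ln2 .$$

**Lemma 4.1 (Monotonicity).** *If $g_t>0$ and $\alpha_t$ has the form (3.1), then $x_{t+1}\le x_t$ and $\Phi_{t+1}\le\Phi_t$.*

Thus the gap must be small once $s_t$ is large. On the other hand, by (3.2), $s_t$ grows by at least $\varepsilon$ per iteration until accuracy $\varepsilon$ is reached. These two facts give the rate. Following [8], we measure the error of Algorithms 1 and 2 at the current iterate, and that of arc-gv at its best iterate:

$$E_t:=\begin{cases}\rho-g_t,&\text{for Algorithms 1 and 2},\\[2pt] \rho-\max_{\tau\le\ell\le t}\mu_\ell,&\text{for arc-gv}.\end{cases}$$

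For Algorithms 1 and 2, (2.1) gives $0\le\rho-\mu_t\le E_t$, so a bound on $E_t$ controls the margin too.

**Theorem 4.1 (Convergence rate).** *For each of the three algorithms and every $t\ge\tau$,*

$$(t-\tau)E_t^3\le\Phi_\tau<s_\tau+\ln2 .$$

*In particular, $E_t<\varepsilon$ whenever $t\ge\tau+(s_\tau+\ln2)\,\varepsilon^{-3}$.*

This contains the four statements of [8].

- Their Theorem 5.1 says that $g_t\to\rho$ and $\mu_t\to\rho$ for Algorithms 1 and 2. It follows on letting $t\to\infty$.
- Their Theorems 5.2 and 6.1 say that $E_t\le\varepsilon$ after $\tau+(s_\tau+\ln2)\varepsilon^{-(3-\rho)/(1-\rho)}$ iterations. For $\varepsilon<1$ this follows from $(3-\rho)/(1-\rho)>3$. For $\varepsilon\ge1$ it holds because $E_t\le x_\tau<1$.
- Their Theorem 5.3 says that Algorithms 1 and 2 need only $\mathcal O(\varepsilon^{-(3+\delta)})$ iterations after $\tau$, for each $\delta>0$. Theorem 4.1 allows $\delta=0$ and supplies the constant.

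When the first phase is run by AdaBoost, as [8] prescribes for Algorithms 1 and 2, both $\tau$ and $s_\tau$ can be removed from the bound.

**Corollary 4.1 (A priori bound).** *Suppose that AdaBoost is run from $\boldsymbol\lambda_1=\mathbf 0$ until the first iteration $\tau$ with $g_\tau>0$, and that one of the three algorithms is run afterward. Then $\tau\le2+2\rho^{-2}\ln m$, and*

$$E_t\le\left(\frac{2\rho\ln(2m)}{t-1}\right)^{1/3}\qquad\text{for all }t\ge\tau .$$

Theorem 5.4 of [8] says that if every edge equals $\rho$, then the gap of Algorithm 2 is not $\mathcal O(t^{-1/3-\delta})$ for any $\delta>0$. Under the same hypothesis we obtain its exact order.

**Theorem 4.2 (Matching lower bound).** *If Algorithm 2 has $r_t=\rho$ for all $t\ge\tau$, then $\rho-g_t=\Theta(t^{-1/3})$.*

## 5. AdaBoost with bounded edges

For $0<r<1$ and $\gamma=\tanh^{-1}r$, let

$$\Upsilon(r):=\frac{-\ln(1-r^2)}{\ln\big((1+r)/(1-r)\big)}=\frac1\gamma\int_0^\gamma\tanh u\,du .$$

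As the mean of $\tanh$ over $[0,\gamma]$, this function is continuous, increasing and less than $1$. We set $\Upsilon(r):=1$ for $r\ge1$.

**Theorem 5.1 (Bounded edges).** *If AdaBoost's edges all lie in $[\bar\rho,\bar\rho+\sigma]$, where $\rho\le\bar\rho<1$ and $\sigma\ge 0$, then for every $t\ge2$,*

$$\Upsilon(\bar\rho)-\frac{\ln m}{(t-1)\bar\rho}\le g_t<\mu_t\le\Upsilon(\bar\rho+\sigma).$$

*If $r_t\to r<1$, then $g_t$ and $\mu_t$ both tend to $\Upsilon(r)$.*

Letting $t\to\infty$ in the first statement, and taking $r=\rho$ in the second, gives Theorem 7.4 of [8].

*Proof.* Sum (2.2) with $\alpha=\gamma_\ell$ over the iterations $\ell<t$, use $F(\mathbf 0)=m$, and divide by $s_t=\sum_{\ell<t}\gamma_\ell$. Together with (2.1), this gives

$$g_t<\mu_t\le g_t+\frac{\ln m}{s_t}=\frac{\sum_{\ell<t}\gamma_\ell\Upsilon(r_\ell)}{\sum_{\ell<t}\gamma_\ell}.$$

The right side is a weighted average of numbers in $[\Upsilon(\bar\rho),\Upsilon(\bar\rho+\sigma)]$, and $s_t\ge(t-1)\bar\rho$. This proves the first statement. If $r_t\to r$, the average tends to $\Upsilon(r)$ because its total weight $s_t$ tends to infinity. This proves the second. $\square$

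## 6. Convergence proofs

*Proof of Lemma 4.1.* We omit the index $t$ and mark iteration $t+1$ with a prime, so that $s'=s+\alpha$. Since $sx=\rho s+\ln F(\boldsymbol\lambda)$, formula (2.2) gives

$$\Delta:=s'x'-sx=\int_{\gamma-\alpha}^{\gamma}(\rho-\tanh u)\,du. \tag{6.1}$$

By (3.1), the interval of integration lies in $[0,\infty)$, where the integrand is convex. The integrand equals $\rho-\theta\le x$ at the left endpoint and $\rho-r\le0$ at the right endpoint. Bounding it first by its chord, and then by $1-\tanh u$, we get

$$\Delta\le\frac{\alpha x}{2}\qquad\text{and}\qquad\Delta\le\int_0^\infty(1-\tanh u)\,du=\ln2. \tag{6.2}$$

The first bound gives $s'(x-x')=\alpha x-\Delta\ge0$, so $x'\le x$. Next, expanding $(s'x'-sx)(x+x')$ shows that

$$s'x'^2-sx^2=\Delta\cdot(x+x')-\alpha xx'. \tag{6.3}$$

Since $x'>0$ and $x-x'\ge0$, the two bounds in (6.2), applied in turn, yield

$$s'x'^2-sx^2\le\Delta\cdot(x+x')-2\Delta\cdot x'=\Delta\cdot(x-x')\le(x-x')\ln2 .$$

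This is the inequality $\Phi'\le\Phi$. $\square$

*Proof of Theorem 4.1.* By Lemma 4.1 and induction, $g_t$ remains positive for $t\ge\tau$, and both $x_t$ and $\Phi_t$ are nonincreasing. For $\tau\le\ell<t$, the number $\theta_\ell$ is $g_{\ell+1}$, $g_\ell$ or $\mu_\ell$, according to the algorithm. In each case $\rho-\theta_\ell\ge E_t$. So $\alpha_\ell\ge E_t$ by (3.2), and therefore $s_t\ge(t-\tau)E_t$. Since $0\le E_t\le x_t$ and $x_\tau<1$,

$$(t-\tau)E_t^3\le s_tx_t^2\le\Phi_t\le\Phi_\tau<s_\tau+\ln2 .\qquad\square$$

The main theorem is now proved. The two remaining proofs concern the supplementary results.

*Proof of Corollary 4.1.* By (2.2) and the concavity of $\tanh$ on $[0,\infty)$, an AdaBoost step lowers $\ln F$ by at least $\gamma_\ell r_\ell/2\ge\alpha_\ell\rho/2$. Summing, and using the minimality of $\tau$, we find

$$0\le\ln F(\boldsymbol\lambda_{\tau-1})\le\ln m-\tfrac12\rho s_{\tau-1}.$$

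Every AdaBoost step has length at least $\rho$, so $(\tau-2)\rho^2\le2\ln m$.

The same display gives $\rho s_{\tau-1}+\ln F(\boldsymbol\lambda_{\tau-1})\le2\ln m$. The last AdaBoost step increases $\rho s+\ln F$ by $\int_0^{\gamma_{\tau-1}}(\rho-\tanh u)\,du\le\ln2$. Thus $s_\tau x_\tau\le2\ln m+\ln2$, and

$$\Phi_\tau=x_\tau(s_\tau x_\tau+\ln2)\le2\rho\ln(2m).$$

Finally, $\rho\ge E_t$, so the bound $\alpha_\ell\ge E_t$ holds for the AdaBoost steps as well. Hence $s_t\ge(t-1)E_t$, and $(t-1)E_t^3\le s_tx_t^2\le\Phi_\tau$. $\square$

*Proof of Theorem 4.2.* Theorem 4.1 gives $x_t=\mathcal O(t^{-1/3})$. Also,

$$\alpha_t=\tanh^{-1}\rho-\tanh^{-1}g_t\le\frac{x_t}{1-\rho^2},$$

so $s_t=\mathcal O(t^{2/3})$. It therefore suffices to show that the positive numbers $P_t:=s_tx_t^2$ are bounded away from zero.

The integrand in (6.1) now decreases from exactly $x_t$ to exactly $0$, and its second derivative is at most $2$. Thus $\Delta\ge0$, and the error bound for the trapezoidal rule gives $\Delta\ge\alpha_tx_t/2-\alpha_t^3/6$. By (6.3) and $x_{t+1}\le x_t$,

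$$P_{t+1}-P_t\ge x_{t+1}(2\Delta-\alpha_tx_t)\ge-\tfrac13x_t\alpha_t^3\ge-Kx_t^4,\qquad K:=\tfrac13(1-\rho^2)^{-3}.$$

Equivalently, $P_{t+1}\ge P_t(1-Kx_t^2/s_t)$. The proof of Theorem 4.1 showed that $s_t\ge(t-\tau)x_t$, so $x_t^2/s_t=\mathcal O(t^{-4/3})$, which is summable. The product of the factors $1-Kx_t^2/s_t$, taken from a sufficiently large index onward, is therefore positive. Hence $\inf_{t\ge\tau}P_t>0$. $\square$

## 7. Conclusions

The two smooth margin algorithms and arc-gv converge for the same reason. Each stops its step when the edge of the chosen classifier has fallen to a value between the smooth margin and $\rho$, and no such step can increase $s_tx_t^2+x_t\ln2$. This fact replaces the separate uniform and asymptotic analyses of [8], and gives an explicit rate with exponent $3$.

### 7.1. Open problems

Our argument leaves two questions unanswered. The rate for arc-gv, like that of [8], concerns the best margin seen so far; does a comparable rate hold for the current margin? And Theorem 4.2 assumes that every edge is as small as the model permits; can the exponent $3$ be lowered when the weak learning algorithm always returns the largest edge?
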